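# Recovery of Continuous Conformations in Cryo-EM: Gaussian-Latent ReLU Generators of Any Dimension, with Known Poses or One Rigid Triangle

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-CryoGAN learns the conformations of a flexible molecule by matching simulated and acquired cryo-electron microscopy (Cryo-EM) images in distribution. Its recovery guarantee covers countably many conformations and leaves the continuous case open. We settle that case when the true and the reconstructed ensembles both come from ReLU networks with Gaussian or truncated Gaussian inputs. Depth, width and latent dimension are arbitrary, and the networks need be neither injective nor generic. For molecules made of Gaussian atoms, three of which form a rigid triangle, we prove that the law of the continuous-domain images determines the law of the shapes. The noise law is known and has a nonvanishing characteristic functional. The poses are unobserved, independent of the conformation, and follow an unknown density. The proof rests on a general principle: a connected analytic family of known linear measurements determines all these network laws exactly when it determines covariance matrices. The guarantee becomes false with uniform inputs, with quadratic generators, or with a rigid bond in place of the triangle. For bounded networks of fixed size with truncated Gaussian inputs, a fixed triangle and known imaging distributions, recovery is also Hölder stable.

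**Keywords:** Cryo-EM, Identifiability, Continuous conformations, Deep generative models, Cramér–Wold theorem

## 1 Introduction

The function of a macromolecule depends on which conformations it visits and how often. Cryo-EM gives access to this distribution because it images many frozen copies of the molecule. Each copy, however, is seen only once, in projection, from an unknown direction and in strong noise.

Several reconstruction methods describe the ensemble by a neural network that maps a latent variable to a density [17, 26] or to a list of Gaussian atoms [9]. Multi-CryoGAN, due to Gupta, Phan, Yoo and Unser [17], trains the network until simulated images are distributed like the data. Its authors justify this by a uniqueness theorem for countably many conformations. A network usually produces a continuum, and they leave that case to future work.

The difficulty is real. A molecule with $K$ atoms has $3K-6$ internal coordinates, while a projection displays $2K-3$. When most of the coordinates fluctuate, every clean image is compatible with a continuum of conformations, and different ensembles can have the same image law.

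In this paper, we show that this never happens between piecewise-affine networks with Gaussian inputs, provided that the true molecule contains a rigid triangle. Our results are the following.

- **Known operators (Theorem 1).** If a connected analytic family of linear measurements determines covariances, then it distinguishes any two laws generated by such networks. The condition is also necessary. It holds for voxel generators observed through finitely many pixels with known poses.
- **Unknown poses (Theorem 2).** For Gaussian atoms and continuous-domain images, under the noise and pose assumptions above, matching the images recovers the law of the shapes. Beyond the triangle, all $3K-9$ remaining coordinates may vary, as may the weights and widths of the atoms.
- **Limits (Section 5).** The conclusion fails for uniform inputs of dimension seven, for quadratic generators, and for linear generators with only a rigid bond.
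- **Stability (Theorem 3).** Fix a truncated Gaussian input, the size of the network, the triangle, a bound on the output and the imaging distributions. The reconstruction error is then at most a constant times a power of the Multi-CryoGAN loss. There is also an estimator whose error decays polynomially in the number of images.

The uniqueness statements hold within the model class: the true ensemble must itself be generated by such a network, of any finite size.

## 2 Related Work

**Identifiability in Cryo-EM.** Panaretos [22] and Gupta *et al.* [16] study the recovery of one structure from the law of its projections, and [17] passes to countable mixtures. Recent moment methods recover generic single structures in a spherical-shell model and leave heterogeneous mixtures open [3]. Under uniform poses, invariant moments of order at most two survive projection [2]. With known poses, the covariance of an ensemble is determined, because any two frequencies lie in a common central plane [20]. Local stability for general conformation laws is studied in [23]. These works do not give global uniqueness for nonlinear ensembles of unrestricted dimension.

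**Distributions from Projections.** The guarantees of AmbientGAN [8] need measurements that determine every distribution, as in the Cramér–Wold theorem. Tachella, Chen and Davies [24] assume instead that the signal set has low dimension. The closest results to Theorem 1 are those of Fraiman, Moreno and Ransford. They show that a set of directions determines elliptical laws exactly when it determines symmetric matrices [13], and they obtain a related theorem for finite Gaussian mixtures [14]. The latter uses the linear independence of univariate Gaussians. The pieces of a ReLU law are linearly dependent, since a region can be subdivided, so a different basis is needed.

**Identifiability of Deep Generators.** Kivva *et al.* [21] identify latent variables and piecewise-affine decoders, under injectivity conditions, from the law of the complete output. We ask whether that law can itself be recovered from projections.

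## 3 Background and Preliminaries

### 3.1 Image-Formation Model

A *configuration* is a list $\xi=(w_j,s_j,\mathbf x_j)_{j\le K}\in\mathbb R^{5K}$ of weights $w_j\ge0$, widths $s_j>0$ and centers $\mathbf x_j\in\mathbb R^3$. Its density is

$$f_\xi(\mathbf x)=\sum_{j}w_j(2\pi s_j^2)^{-3/2}e^{-|\mathbf x-\mathbf x_j|^2/(2s_j^2)}.$$

The *shape* $[f]$ is the class of $f$ modulo translations, rotations and reflections. The distance between two shapes is the infimum of the $L_2$ distances between their representatives.

Let $P:\mathbb R^3\to\mathbb R^2$ delete the third coordinate. A measurement is $y=H_\varphi f_\xi+n\in L_2(\mathbb R^2)$, where $n$ is noise and

$$\widehat{H_\varphi f_\xi}(\boldsymbol\omega)=\sin\chi_{\mathbf c}(\boldsymbol\omega)\sum_j w_j\exp\Big(-\tfrac12s_j^2|\boldsymbol\omega|^2-i\langle\boldsymbol\omega,PR\mathbf x_j+\mathbf t\rangle\Big).\tag{1}$$

The unobserved imaging parameters $\varphi=(R,\mathbf t,\mathbf c)$ are

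- the pose $R\in SO(3)$;
- the shift $\mathbf t\in\mathbb R^2$;
- the parameters $\mathbf c\in\mathbb R^3$ of the contrast transfer function (CTF). The phase $\chi_{\mathbf c}$ is a real, even, nonconstant polynomial that depends continuously on $\mathbf c$. This covers defocus, astigmatism, spherical aberration and amplitude contrast.

**Stochastic Modeling.** A model is a joint law of $(\xi,\varphi,n)$. It induces a law $\mathbb P_{\rm conf}$ of $[f_\xi]$ and a law $\mathbb P_{\rm meas}$ of $y$. The superscripts "data" and "gen" denote the true and the reconstructed model. We write $dR$ for the Haar probability measure and $F_\#\mu$ for the image of a measure $\mu$ under $F$.

We use Borel's theorem in the following form [14, Lemma 3.4]. If $g_1,\dots,g_m$ are entire functions on $\mathbb C^k$ and no two differ by a constant, then $e^{g_1},\dots,e^{g_m}$ are linearly independent.

### 3.2 Multi-CryoGAN

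Multi-CryoGAN draws a latent variable $\mathbf z$, forms a conformation $G(\mathbf z)$, and minimizes over $G$ the Wasserstein-1 distance $\mathrm{WD}(\mathbb P^{\rm data}_{\rm meas},\mathbb P^{\rm gen}_{\rm meas})$. Once its batch-normalization statistics are frozen, its generator is affine on each of finitely many polyhedra. In the experiments of [17], the output is a voxel array and $\mathbf z$ is uniform on a segment.

## 4 Method

### 4.1 Parameterization of the Conformation Law

Let $\gamma_d$ be the standard Gaussian density on $\mathbb R^d$. A *Gaussian piece* in $\mathbb R^D$ is the image of the measure $\mathbf 1_\Omega\gamma_d\,d\mathbf z$ under an affine map $\mathbf z\mapsto A\mathbf z+\mathbf b$. Here $\Omega\subset\mathbb R^d$ is a convex polyhedron with nonempty interior, possibly unbounded. The matrix $A$ is arbitrary, and $d=0$ gives a point mass.

A probability law is *piecewise Gaussian* if it is a finite positive combination of pieces. This class contains Gaussian mixtures and their truncations to polyhedra, and it is preserved by piecewise-affine maps. It therefore contains the output law of every ReLU network with such an input. It also contains the output law of a diffusion sampler with finitely many steps and a ReLU denoiser.

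### 4.2 Expansion in Iterated Integrals

Let $\mathbf p=(p_0,\dots,p_r)$ be a sequence of real polynomials in $t$, of degree at most two, that vanish at $0$. Write $\mathbf p^-=(p_1,\dots,p_r)$. Set $I_\emptyset=0$ and define $I_{\mathbf p}$ by

$$I_{\mathbf p}'=p_0'I_{\mathbf p}+I_{\mathbf p^-},\qquad I_{\mathbf p}(0)=\begin{cases}1,&r=0,\\0,&r>0.\end{cases}\tag{2}$$

We call $\mathbf p$ a *word* if consecutive entries have different coefficients of $t^2$.

The next lemma adapts the classical argument for the independence of iterated integrals (see [11]). Its last step is the one that shows the error function to be nonelementary.

**Lemma 1.** *The functions $I_{\mathbf p}$, indexed by words, are linearly independent over the field $\mathbb R(t)$.*

*Proof.* Suppose that there is a nontrivial finite relation $\sum a_{\mathbf p}I_{\mathbf p}=0$. Choose one whose longest words are as short as possible and, subject to this, as few as possible. Let $\mathbf p^*$ be a longest word and normalize $a_{\mathbf p^*}=1$.

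Applying $d/dt-(p_0^*)'$ gives a relation with coefficients

$$\tilde a_{\mathbf p}=a_{\mathbf p}'+(p_0-p_0^*)'a_{\mathbf p}+\sum_{\tilde{\mathbf p}:\ \tilde{\mathbf p}^-=\mathbf p}a_{\tilde{\mathbf p}}.$$

It contains no longer word and no new word of maximal length, and $\tilde a_{\mathbf p^*}=0$. By minimality, every $\tilde a_{\mathbf p}$ vanishes.

For a word of maximal length, this says that $a_{\mathbf p}$ is a constant multiple of $e^{p_0^*-p_0}$. As $a_{\mathbf p}$ is rational, either $a_{\mathbf p}=0$ or $p_0=p_0^*$. If the maximal length is one, the relation reads $e^{p_0^*}=0$, which is absurd.

Otherwise take $\mathbf p=(\mathbf p^*)^-$. Only $\mathbf p^*$ contributes to the sum in $\tilde a_{\mathbf p}$, so

$$a_{\mathbf p}'+(p_1^*-p_0^*)'a_{\mathbf p}=-1.$$

At a complex pole of $a_{\mathbf p}$, the first term would have a pole of higher order than the second. Hence $a_{\mathbf p}$ is a nonzero polynomial. Since $(p_1^*-p_0^*)'$ has degree exactly one, the left side has positive degree. This is a contradiction. $\square$

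Now let $\mathbf q=(q_0,\dots,q_r)$ be real polynomials on $\mathbb R^D$, of degree at most two, that vanish at $0$. We call $\mathbf q$ a *chain* if the quadratic part of each $q_{i-1}-q_i$ equals $\ell_i^2/2$ for a nonzero linear form $\ell_i$. We fix the sign of $\ell_i$ by making its first nonzero coefficient positive. The product $\pi_{\mathbf q}=\ell_1\cdots\ell_r$ is then determined by the chain, and equals $1$ if $r=0$. For $T\in\mathbb R^D$, let $\mathbf q_T$ be the sequence of polynomials $t\mapsto q_i(tT)$. It is a word whenever $\pi_{\mathbf q}(T)\ne0$.

We expand the Laplace transform $L_\mu(T)=\int e^{\langle T,\mathbf x\rangle}d\mu(\mathbf x)$ by descending through faces, as is done for exponential integrals over polytopes [4].

**Lemma 2.** *For every Gaussian piece $\mu$, there are finitely many chains $\mathbf q$ and real constants $c_{\mathbf q}$ such that*

$$L_\mu(tT)=\sum_{\mathbf q}c_{\mathbf q}\,\pi_{\mathbf q}(T)\,I_{\mathbf q_T}(t)\qquad(T\in\mathbb R^D,\ t\in\mathbb R).\tag{3}$$

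*Proof.* Put $q(T)=\langle\mathbf b,T\rangle+\frac12|A^\top T|^2$. We prove (3) by induction on $d$, with chains that all begin with $q$. For $d=0$, we have $L_\mu=e^q$. For $d\ge1$, completing the square gives

$$L_\mu(tT)=e^{q(tT)}\int_\Omega\gamma_d(\mathbf z-tA^\top T)\,d\mathbf z.$$

Let $F$ be a facet of $\Omega$, with outer unit normal $\boldsymbol\nu_F$. Write its points as $\beta_F\boldsymbol\nu_F+V_F\mathbf z'$, where the columns of $V_F$ are an orthonormal basis of $\boldsymbol\nu_F^\perp$. In the coordinates $\mathbf z'$, the facet defines a piece $\mu_F$ with matrix $AV_F$ and offset $\mathbf b+\beta_FA\boldsymbol\nu_F$. With $\ell_F(T)=\langle A\boldsymbol\nu_F,T\rangle$, the polynomial of this piece is

$$q_F=q+\beta_F\ell_F-\tfrac12\ell_F^2.$$

The divergence theorem applies because of the Gaussian decay, and yields

$$\frac{d}{dt}L_\mu(tT)=\Big(\frac{d}{dt}q(tT)\Big)L_\mu(tT)-\sum_F\gamma_1(\beta_F)\,\ell_F(T)\,L_{\mu_F}(tT).\tag{4}$$

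Discard the facets with $\ell_F=0$. Expand the others by induction, with chains $\mathbf q'$ beginning with $q_F$ and coefficients $c_{F,\mathbf q'}$. Each $(q,\mathbf q')$ is a chain, and $\pi_{(q,\mathbf q')}=\pm\ell_F\pi_{\mathbf q'}$. By (2), the function

$$\mu(\mathbb R^D)\,e^{q(tT)}-\sum_{F,\mathbf q'}\gamma_1(\beta_F)\,c_{F,\mathbf q'}\,\ell_F(T)\,\pi_{\mathbf q'}(T)\,I_{(q,\mathbf q')_T}(t)$$

solves (4) and has the correct value at $t=0$. It therefore equals $L_\mu(tT)$, and it has the form (3). $\square$

### 4.3 Recovery from Known Operators

The coefficients in (3) do not depend on $T$. One well-chosen line therefore detects all of them.

**Theorem 1.** *Let the linear maps $\Lambda_\theta:\mathbb R^D\to\mathbb R^m$ depend analytically on a parameter $\theta$ in a connected real-analytic manifold. Assume that, for symmetric matrices $\Gamma$,*

$$\Lambda_\theta\Gamma\Lambda_\theta^\top=0\ \text{ for all }\theta\quad\Longrightarrow\quad\Gamma=0.\tag{5}$$

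*Let $E$ be the real span of finitely many Gaussian pieces. Then $\sigma\mapsto(\Lambda_\theta)_\#\sigma$ is injective on $E$ for almost every $\theta$.*

*In particular, if $\theta$ has a density and is independent of $\mathbf x$, then two piecewise Gaussian laws of $\mathbf x$ that give the same law of $(\theta,\Lambda_\theta\mathbf x)$ are equal. This last conclusion fails whenever (5) fails.*

*Proof.* Expand the pieces that span $E$ by Lemma 2, and collect equal chains. Every $\sigma\in E$ then has an expansion (3) over one fixed finite set of distinct chains.

Form a finite list of nonzero quadratic forms as follows. Include the squares of all the forms $\ell_i$ of these chains. For any two distinct polynomials $q,\tilde q$ that occur in the chains, include the quadratic part of $q-\tilde q$ if it is nonzero, and $(q-\tilde q)^2$ otherwise. Let $\Gamma_1,\dots,\Gamma_k$ be the matrices of these forms.

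Suppose that none of the forms vanishes at $T$. Then every $\pi_{\mathbf q}(T)$ is nonzero, and the $\mathbf q_T$ are distinct words. If $\langle T,\cdot\rangle_\#\sigma=0$, then $L_\sigma(tT)=0$ for all $t$, and Lemma 1 gives $c_{\mathbf q}=0$ for every chain. By (3), $L_\sigma$ vanishes on all of $\mathbb R^D$, so $\sigma=0$.

By (5) and analyticity, all the matrices $\Lambda_\theta\Gamma_j\Lambda_\theta^\top$ are nonzero for $\theta$ outside a null set. For such a $\theta$, some $T=\Lambda_\theta^\top\boldsymbol\tau$ avoids the zeros of every form in the list. If $(\Lambda_\theta)_\#\sigma=0$, then $\langle T,\cdot\rangle_\#\sigma=0$, and hence $\sigma=0$.

The second statement follows by conditioning on $\theta$. If $\Gamma\neq0$ violates (5), then $\mathcal N(0,\mathrm{Id})$ and $\mathcal N(0,\mathrm{Id}+\varepsilon\Gamma)$ have the same measurements for small $\varepsilon>0$. $\square$

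## 5 Examples and Counterexamples

We first apply Theorem 1 to the discrete setting. Three counterexamples then explain the hypotheses of Section 6.

### 5.1 Voxel Generators

Let $\mathbf x=(x_{\mathbf a})$ be indexed by a finite grid in $\mathbb R^3$. In the Fourier-slice model, the pixel at frequency $\mathbf k\in\mathbb R^2$ is a known multiple of $\sum_{\mathbf a}x_{\mathbf a}e^{-i\langle\mathbf k,PR\mathbf a\rangle}$. Suppose that this multiple is nonzero at two linearly independent frequencies $\mathbf k,\mathbf k'$. Let $\Lambda_R\mathbf x$ list the real and imaginary parts of the two sums. If $\Lambda_R\Gamma\Lambda_R^\top=0$ for all $R$, then

$$\sum_{\mathbf a,\mathbf a'}\Gamma_{\mathbf a\mathbf a'}\exp\big(-i\langle P^\top(\mathbf k\mathbf a^\top+\mathbf k'\mathbf a'^\top),R\rangle\big)=0.$$

The matrices paired with $R$ are distinct, and $SO(3)$ lies in no affine hyperplane of $\mathbb R^{3\times3}$. Borel's theorem, applied in the Euler angles, gives $\Gamma=0$.

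Thus, for observed poses that have a density and are independent of $\mathbf x$, pixelated images distinguish any two piecewise Gaussian laws of volumes. This holds even when the latent dimension exceeds the number of pixels.

### 5.2 Uniform Latent Variables

Take seven atoms with unit weights and distinct fixed widths. Fix four of them at the vertices of a tetrahedron, and place the others at the columns of $X\in\mathbb R^{3\times3}$. Different matrices $X$ give different shapes.

For a permutation $\pi$ of $\{1,2,3\}$ and signs $\boldsymbol\epsilon\in\{\pm1\}^3$, define an affine map $[-1,1]^6\to\mathbb R^{3\times3}$. It puts $\epsilon_i$ in position $(i,\pi(i))$ and its six arguments in the other positions. Enumerate these maps as $F_1,\dots,F_{48}$ and give each the sign $\operatorname{sgn}(\pi)\epsilon_1\epsilon_2\epsilon_3$. Let $\sigma$ be the signed sum of the images of the uniform law under these maps. With $\operatorname{sinc}t=(\sin t)/t$,

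$$\int e^{i\langle T,X\rangle}d\sigma(X)=(2i)^3\det T\prod_{j,k}\operatorname{sinc}T_{jk}.$$

Hence $\sigma\ne0$. The image of $\sigma$ under $X\mapsto PRX$ involves only matrices $T$ of rank at most two, so it vanishes for every $R$.

We realize $\sigma$ by continuous generators $G_\pm$ with uniform input $(z_0,\mathbf z)\in[0,71]\times[-1,1]^6$. As $z_0$ increases, both run through $F_1,\dots,F_{48}$ in order. Each of the 47 transitions takes one unit of time. At local time $\tau\in[0,1]$ of a transition, the output is

$$F_k(\mathbf z)+\operatorname{clip}_{[-2\tau,2\tau]}\big(F_{k+1}(\mathbf z)-F_k(\mathbf z)\big),$$

with entrywise clipping. In addition, $G_\pm$ rests for one unit at each of the 24 maps of sign $\pm$.

Both generators are continuous and piecewise affine, so they are ReLU networks [1]. Their output laws differ by $\sigma/71$. They have different shape laws and the same image law at every pose.

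### 5.3 Quadratic Generators

Keep the same seven atoms. For a standard Gaussian $\mathbf z\in\mathbb R^4$, let $U$ be the rotation defined by the unit quaternion $\mathbf z/|\mathbf z|$. It is Haar distributed and independent of $|\mathbf z|$.

The matrices $X_\pm=\pm|\mathbf z|^2U$ are quadratic in $\mathbf z$, and their determinants have opposite signs. Since $-P=P\operatorname{diag}(-1,-1,1)$, the views $PRX_+$ and $PRX_-$ have the same law for every $R$. This is the usual handedness ambiguity, applied to one domain.

### 5.4 A Rigid Bond

Take five atoms with unit weights and distinct fixed widths. Put two at $\mathbf 0$ and at a unit vector $\mathbf e$. Put the others at the columns of a centered Gaussian matrix $X_\pm$ with

$$\operatorname{Var}\langle T,X_\pm\rangle=|T|^2\pm\tfrac12\operatorname{tr}\operatorname{cof}T.$$

Here $\operatorname{cof}$ is the cofactor matrix and $|T|$ is the Frobenius norm. Both forms are positive definite because $|\operatorname{tr}\operatorname{cof}T|\le|T|^2$. Under uniform poses, the characteristic function of $(R\mathbf e,RX_\pm)$ at $(\boldsymbol\tau,T)$ is

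$$\int\exp\Big(i\langle\boldsymbol\tau,R\mathbf e\rangle-\tfrac12|T|^2\mp\tfrac14\operatorname{tr}(R^\top\operatorname{cof}T)\Big)dR.$$

The images involve only those $(\boldsymbol\tau,T)$ whose third row is zero. Then $\operatorname{cof}T=\mathbf e_3\mathbf b^\top$ for some $\mathbf b$, and the trace equals $\langle\mathbf u,\mathbf b\rangle$ with $\mathbf u=R^\top\mathbf e_3$. Given $\mathbf u$, the vector $PR\mathbf e$ is uniform on the circle of radius $(1-\langle\mathbf u,\mathbf e\rangle^2)^{1/2}$. The substitution $\mathbf u\to-\mathbf u$ therefore exchanges the two signs, and the image laws agree.

On the other hand, $\int_{O(3)}\cos(\lambda\operatorname{tr}UX)\,dU$ depends only on the shape. Its expectation is

$$e^{-3\lambda^2/2}\int_{SO(3)}e^{\mp\lambda^2\operatorname{tr}R/4}\,dR.$$

Since $\int(\operatorname{tr}R)^3dR=1$, the two values differ for small $\lambda>0$. Without a rigid triangle, unknown poses can thus confound even two linear generators.

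## 6 Theoretical Guarantee of Recovery

We now treat unobserved poses.

**Notations and Preliminaries.** We represent a nondegenerate triangle with ordered vertices by a matrix $Z\in\mathbb R^{3\times2}$ of rank two with zero third row. Its vertices are the origin and the two columns. The reflection $J=\operatorname{diag}(1,1,-1)$ satisfies $JZ=Z$ and $PJ=P$. The *view* of $\xi$ at pose $R$ is

$$\Lambda_R\xi=(w_j,s_j,PR\mathbf x_j)_{j\le K}.$$

This family satisfies (5). Indeed, two standard basis vectors of $\mathbb R^{5K}$ involve at most two spatial axes. Both lie in the row space of $\Lambda_R$ when $R^\top\mathbf e_3$ is a remaining axis, so the corresponding entry of $\Gamma$ is zero.

**Theorem 2.** *Let the true and the reconstructed laws of $\xi$ be piecewise Gaussian, possibly with different numbers of atoms. Assume the following.*

1. *In each model, the noise is independent of $(\xi,\varphi)$. It has the same law in both, and its characteristic functional has no zeros.*
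2. *In each model, $R$ is independent of $\xi$ and has a density on $SO(3)$. The laws of $R$, $\mathbf t$ and $\mathbf c$ may differ between the models.*
3. *There is a finite list of nondegenerate triangles such that, almost surely in the true model, the centers of some three atoms of positive weight form a triangle congruent to one in the list.*

*Then*

$$\mathbb P^{\rm data}_{\rm meas}=\mathbb P^{\rm gen}_{\rm meas}\quad\Longrightarrow\quad\mathbb P^{\rm data}_{\rm conf}=\mathbb P^{\rm gen}_{\rm conf}.\tag{6}$$

*Proof.* **Step 1: Reduction of the configurations.** On the polyhedron of a piece, each affine equation $w_j=0$ or $(s_j,\mathbf x_j)=(s_k,\mathbf x_k)$ holds either everywhere or on a null set. Deleting atoms of zero weight and merging those with the same width and center is therefore an affine operation on each piece. It preserves $f_\xi$ and Assumption 3.

We apply this operation in both models and then label the atoms in a uniformly random order. The number $K$ is now random. For each of its finitely many values, the law of $\xi$ is a positive combination of pieces. By Assumption 2, the pairs $(s_j,PR\mathbf x_j)$ are almost surely distinct.

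**Step 2: From images to views.** As in [17], dividing by the characteristic functional of the noise shows that the clean images have the same law in both models. Expanding the sine in (1) gives a sum of $2K$ exponentials, with coefficients of modulus $w_j/2$ and exponents

$$\pm i\big(\chi_{\mathbf c}(\boldsymbol\omega)-\chi_{\mathbf c}(0)\big)-\tfrac12s_j^2|\boldsymbol\omega|^2-i\langle\boldsymbol\omega,PR\mathbf x_j+\mathbf t\rangle.$$

These are distinct polynomials that vanish at zero. By Borel's theorem, the image determines them and their coefficients. The real part of an exponent gives $s_j$, and its odd part gives $PR\mathbf x_j+\mathbf t$.

The clean image thus determines $K$ and the unordered view, up to a common translation. The recovery map is Borel measurable because (1) is continuous on a $\sigma$-compact parameter space. Since the labels are uniformly random, the labeled views modulo translation have the same law in both models. We translate each nonempty configuration so that $\mathbf x_1=\mathbf 0$. Then $(K,\Lambda_R\xi)$ has the same law in both.

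**Step 3: Detection of a triangle.** Fix $k\ge3$ and a triangle $Z$ from the list. Write $Z'=(\mathbf x_2,\mathbf x_3)$ and $\Delta=Z^\top Z-Z'^\top Z'$. Consider the events

$$\mathcal A=\{K=k,\ \Delta=0\},\qquad\mathcal B=\{K=k,\ PRZ'=PUZ\text{ for some }U\in SO(3)\}.$$

If $\Delta=0$, then $Z'$ is a rotated copy of $Z$, so $\mathcal A\subset\mathcal B$. We claim that $\mathcal B\setminus\mathcal A$ is null in each model. The argument uses a determinant test familiar from structure from motion [25].

On $\mathcal B$, with $\mathbf u=R^\top\mathbf e_3$, the matrix

$$Z^\top Z-(PRZ')^\top(PRZ')=\Delta+Z'^\top\mathbf u\mathbf u^\top Z'$$

has rank at most one. Fix $Z'$ and suppose that its determinant vanishes for a set of poses of positive measure. Being polynomial in $\mathbf u$, the determinant then vanishes on the whole sphere.

If $Z'$ had rank at most one, we could choose $\mathbf u$ with $\mathbf u\mathbf u^\top Z'=Z'$ and obtain $\det Z^\top Z=0$. Hence $Z'$ has rank two. Choosing $\mathbf u$ orthogonal to its columns gives $\det\Delta=0$. The vector $\mathbf v=Z'^\top\mathbf u$ takes every direction in $\mathbb R^2$, and

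$$0=\det(\Delta+\mathbf v\mathbf v^\top)=\mathbf v^\top(\operatorname{cof}\Delta)\mathbf v.$$

As $\Delta$ is symmetric and $2\times2$, it follows that $\Delta=0$. Together with Assumption 2, this proves the claim.

The event $\mathcal B$ depends only on the view. Therefore, the law of the view restricted to $\mathcal A$ is the same in both models.

**Step 4: Passage to known poses.** Consider a piece that gives positive mass to $\mathcal A$. The polynomials $|\mathbf x_2|^2$ and $|\mathbf x_3|^2$ of the latent variable are constant on a set of positive measure, hence everywhere. An affine map of constant norm is constant. On this piece, therefore, $Z'=UZ$ for one fixed $U\in SO(3)$.

On each such piece, replace $(R,(\mathbf x_j))$ by $(RU,(U^\top\mathbf x_j))$. Then, with probability one half, replace the resulting pair $(R,(\mathbf x_j))$ by $(JRJ,(J\mathbf x_j))$. Neither operation changes the view or the shape, and afterwards $Z'=Z$. The restriction of each model to $\mathcal A$ has become a measure

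$$dR\;\mu_R(d\xi).$$

All the $\mu_R$, for both models, lie in one space $E$ spanned by finitely many pieces.

The view contains $PRZ$, which gives the upper-left $2\times2$ block of $R$. Orthonormality then gives $(R_{31},R_{32})$ up to a common sign, and the third column is the cross product of the first two. The view thus determines the set $\{R,JRJ\}$. This is the classical three-point alignment [18].

By construction, the joint law of pose and view is invariant under $R\mapsto JRJ$ with the view held fixed. We may therefore average any test function over this involution, after which it depends on the view alone. By Step 3, the joint law of $(R,\Lambda_R\xi)$ is the same in both models, so

$$(\Lambda_R)_\#\big(\mu_R^{\rm data}-\mu_R^{\rm gen}\big)=0\quad\text{for almost every }R.$$

Theorem 1 gives $\mu_R^{\rm data}=\mu_R^{\rm gen}$ for almost every $R$.

**Step 5: Removal of the marked triangle.** Let $\Phi$ be a bounded Borel function of the configuration that is invariant under isometries and relabeling. By Step 4, $\mathbb E[\mathbf 1_{\mathcal A}\Phi]$ is the same in both models.

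Let $N$ count the pairs formed by a listed triangle and an ordered triple of atoms congruent to it. Multiply the last equality by $k(k-1)(k-2)$ and sum over $k$ and $Z$. Since the labels are exchangeable, we obtain

$$\mathbb E^{\rm data}[N\Phi]=\mathbb E^{\rm gen}[N\Phi].$$

For a bounded Borel function $\Psi$ on shapes, take $\Phi=\Psi([f_\xi])/\max(N,1)$. By Assumption 3,

$$\mathbb E^{\rm data}[\Psi]=\mathbb E^{\rm gen}[\Psi\,\mathbf 1_{N\ge1}].$$

The choice $\Psi=1$ shows that $N\ge1$ almost surely in the reconstructed model as well. This proves (6). $\square$

In Theorem 2, the reconstruction need not know which atoms form the triangle or what its side lengths are. It need not use the correct pose density, architecture or latent dimension either. Any exact match within the class has the true shape law.

To treat approximate matches, we fix the size of the model. Fix a nondegenerate Gaussian input conditioned on a bounded box in $\mathbb R^d$, integers $K\ge3$ and $M$, and a bound $B\ge1$. Let $\mathcal C$ be the compact convex set of configurations with

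$$0\le w_j\le B,\qquad B^{-1}\le s_j\le B,\qquad\mathbf x_j\in[-B,B]^3,$$

whose first three atoms have weights at least $B^{-1}$ and prescribed noncollinear centers. Let $\mathcal G$ consist of the generators with values in $\mathcal C$ that are affine on each cell of some subdivision of the box into at most $M$ simplices. A fixed ReLU architecture has a bounded $M$.

**Theorem 3.** *Fix the law of $\varphi$, independent of the input, and the law of the noise, subject to Assumptions 1 and 2. There are $C>0$ and $\alpha\in(0,1]$ such that any two generators in $\mathcal G$ satisfy*

$$\mathrm{WD}\big(\mathbb P^{\rm data}_{\rm conf},\mathbb P^{\rm gen}_{\rm conf}\big)\le C\,\mathrm{WD}\big(\mathbb P^{\rm data}_{\rm meas},\mathbb P^{\rm gen}_{\rm meas}\big)^\alpha.\tag{7}$$

*Moreover, there is an estimator of $\mathbb P^{\rm data}_{\rm conf}$ from $Q$ independent images whose expected Wasserstein error is at most $CQ^{-\alpha/2}$, uniformly over $\mathcal G$.*

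The proof is in Section 8. The constants depend on everything that was fixed, and the proof does not evaluate them. They cannot be uniform in the input law, because a truncated Gaussian of large variance approaches the uniform law of Section 5.2.

## 7 Conclusion

Within the class of ReLU generators with Gaussian inputs, distribution matching recovers continuous conformations in every latent dimension. For a connected analytic family of known operators, it is necessary and sufficient that covariances be recoverable. For unknown poses, in the Gaussian-atom model of Theorem 2, a rigid triangle suffices and a rigid bond does not. The choice of latent prior also matters, since uniform inputs admit exact false matches.

We have not treated unknown poses together with finitely many pixels, nor the convergence of training. Explicit exponents in (7) also remain open.

## 8 Supplementary

### Tools

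We use four known facts.

- **(F1)** A family of functions that are analytic near a compact semianalytic set has a finite subfamily with the same common zeros on that set. This follows from the Noetherian property proved in [15].
- **(F2)** If $g$ and $h$ are continuous subanalytic functions on a compact subanalytic set, and $g$ vanishes wherever $h$ does, then $|g|\le C|h|^\alpha$ for some $C>0$ and $\alpha\in(0,1]$. This is the Łojasiewicz inequality [6].
- **(F3)** The volumes of the fibers of a bounded subanalytic family are definable in the o-minimal structure $\mathbb R_{\rm an,exp}$ [10, 12]. Hence a fixed linear combination of such volumes changes sign in one parameter a bounded number of times, uniformly in the other parameters.
- **(F4)** For probability laws on a fixed ball of $\mathbb R^m$, WD is at most a constant times the power $1/(m+1)$ of the largest WD between their one-dimensional projections [7, Chapter 5].

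The combination of (F1) and (F2) follows the strategy of [5]. The use of sign changes is as in [19].

### Proof of Theorem 3

Below, $C$ may change from line to line. Let $\mathcal U\supset\mathcal C$ be the open convex set defined by $\sum_jw_j>0$ and $s_j>0$.

**Features of a shape.** Let $f_\xi^\circ$ be $f_\xi$ translated so that its center of mass is at the origin. Take any polynomial in the moments of $f_\xi^\circ\circ U$ and average it over $U\in O(3)$. The result is analytic on $\mathcal U$ and depends only on the shape.

These functions separate shapes. Indeed, moments determine $f_\xi^\circ$, so two different shapes give disjoint compact orbits of moment sequences. By the Stone–Weierstrass theorem, some polynomial is close to $0$ on one orbit and close to $1$ on the other.

By (F1) on $\mathcal C\times\mathcal C$, finitely many of these functions, $\Theta=(\Theta_1,\dots,\Theta_m)$, already separate the shapes in $\mathcal C$. By (F2),

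$$\min_{U\in O(3)}\|f_\xi^\circ-f_{\xi'}^\circ\circ U\|_{L_2}\le C|\Theta(\xi)-\Theta(\xi')|^{\alpha_1}.$$

Let $\mu,\mu'$ be laws on $\mathcal C$, with shape laws $\mathbb P_{\rm conf},\mathbb P'_{\rm conf}$. Lifting an optimal coupling and using Jensen's inequality gives

$$\mathrm{WD}(\mathbb P_{\rm conf},\mathbb P'_{\rm conf})\le C\,\mathrm{WD}(\Theta_\#\mu,\Theta_\#\mu')^{\alpha_1}.\tag{8}$$

**A compact parameter set.** Let $\gamma$ be the Gaussian function that equals the input density on the box. Let $\eta$ list points $\mathbf z_{a,i}$ of the box and points $\xi_{a,i}\in\mathcal C$, for $1\le a\le M$ and $0\le i\le d$. Put $v_a=\det(\mathbf z_{a,i}-\mathbf z_{a,0})_{i=1}^d$ and define a measure by

$$\mu_\eta(F)=\sum_av_a\int F\Big(\sum_i\lambda_i\xi_{a,i}\Big)\,\gamma\Big(\sum_i\lambda_i\mathbf z_{a,i}\Big)\,d\lambda_1\cdots d\lambda_d,$$

where $\lambda_i\ge0$ and $\sum_{i=0}^d\lambda_i=1$.

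The conditions $v_a\ge0$ and $\mu_\eta(1)=1$ define a compact semianalytic set $\mathcal K$. Every generator in $\mathcal G$ has output law $\mu_\eta$ for some $\eta\in\mathcal K$. For every $\eta\in\mathcal K$, the law $\mu_\eta$ is piecewise Gaussian and satisfies Assumption 3. If $F$ is analytic on $\mathcal U$, then $\mu_\eta(F)$ is analytic in $\eta$ near $\mathcal K$.

**From moments to Wasserstein distance.** For $\eta,\eta'\in\mathcal K$ and a unit vector $\boldsymbol\theta\in\mathbb R^m$, put

$$g(u)=(\mu_\eta-\mu_{\eta'})\{\langle\boldsymbol\theta,\Theta\rangle\le u\}.$$

We have $|g|\le1$, and $g$ vanishes outside a fixed interval. Each term of $g$ is the volume under an analytic graph over a compact semianalytic set. By (F3), $g$ has at most $r$ sign changes, with $r\ge1$ independent of $(\eta,\eta',\boldsymbol\theta)$.

Choose $p(u)=\pm\prod_i(u-u_i)$, with at most $r$ roots, all in that interval, such that $pg\ge0$. Let $\varepsilon$ be the largest difference between the moments of $\Theta_\#\mu_\eta$ and $\Theta_\#\mu_{\eta'}$ of order at most $r+1$. Integration by parts gives $\int|p||g|=\int pg\le C\varepsilon$.

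For $0<\lambda\le1$, we have $|p|\ge\lambda^r$ outside a set of length at most $2r\lambda$. Therefore

$$\int|g|\le2r\lambda+C\varepsilon\lambda^{-r}.$$

Optimizing over $\lambda$ gives $\int|g|\le C\varepsilon^{1/(r+1)}$. The left side is the Wasserstein distance between the projections along $\boldsymbol\theta$. By (F4) and (8),

$$\mathrm{WD}(\mathbb P_{\rm conf},\mathbb P'_{\rm conf})\le C\varepsilon^{\alpha_2}.\tag{9}$$

**From images to moments.** For $h\in L_2(\mathbb R^2)$, let $F_h(\xi)=\mathbb E\,e^{i\langle h,H_\varphi f_\xi+n\rangle}$. By (1), $\langle h,H_\varphi f_\xi\rangle$ extends holomorphically to the region $\operatorname{Re}s_j^2>0$, with local bounds that are uniform in $\varphi$. Hence $F_h$ is analytic on $\mathcal U$.

By (F1) on $\mathcal K\times\mathcal K$, there are $h_1,\dots,h_k$ such that

$$\delta(\eta,\eta')=\max_{l\le k}|\mu_\eta(F_{h_l})-\mu_{\eta'}(F_{h_l})|$$

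vanishes only if the two image laws are equal. In that case, Theorem 2 gives $\varepsilon=0$. By (F2), $\varepsilon\le C\delta^{\alpha_3}$, and (9) becomes

$$\mathrm{WD}(\mathbb P_{\rm conf},\mathbb P'_{\rm conf})\le C\delta^\alpha.\tag{10}$$

The functions $y\mapsto e^{i\langle h_l,y\rangle}$ are Lipschitz, so $\delta\le C\,\mathrm{WD}(\mathbb P_{\rm meas},\mathbb P'_{\rm meas})$. This proves (7).

Finally, compute the empirical means of these $k$ functions over the $Q$ images. Their largest error has expectation at most $kQ^{-1/2}$. Choose a generator in $\mathcal G$ whose $k$ expectations fit these means, in the maximum norm, to within $Q^{-1/2}$ of the best possible fit. The choice can be made measurably, from a finite net. Its discrepancy from the true generator satisfies $\mathbb E\,\delta\le(2k+1)Q^{-1/2}$. Inequality (10) and Jensen's inequality give the stated rate. $\square$
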